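\documentclass[aps,preprint,amsmath,amssymb]{revtex4}

\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{An elementary derivation of the entropy of networks with constrained generalized degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Bianconi, Coolen and P\'erez Vicente used a formal path integral to express the log-probability of a sequence of generalized degrees, in a sparse hidden-variable ensemble, through the solution of a self-consistency equation. We give an elementary proof. It covers every depth, every integrable kernel with link probabilities at most $1/2$, and every distribution of generalized degrees with finite mean degree and finite logarithmic moments. Two conventions are needed, and the formula can fail without either: the degrees of $o(N)$ nodes may be adjusted, and the equation is read as the limit of a softened equation, whose solution of largest value is selected. We give conditions under which the adjustment and the softening can be dropped.
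\end{abstract}

\maketitle

\section{Introduction}

The probability that a random network reproduces some feature of an observed one measures how informative that feature is. This has made the entropies of constrained ensembles a standard tool for comparing networks with null models \cite{Bianconi}. Bianconi, Coolen and P\'erez Vicente \cite{BCP} considered the generalized degrees of a node, which count the walks of lengths $1,\ldots,L$ that start there. They obtained the entropy of these constraints in a hidden-variable ensemble by steepest descent in a complex functional integral. The result is expressed through a function $\gamma$ that obeys a self-consistency equation.

Later work in statistical mechanics treated related constraints by the cavity method \cite{AnandBianconi} and re-examined the case $L=2$ by path integrals \cite{RobertsCoolen}. The closest rigorous results are large deviation principles for the distribution of neighbourhoods. They are due to Doku-Amponsah and M\"orters for graphs with finitely many colours \cite{DM}, to Bordenave and Caputo for neighbourhoods of any depth \cite{BC}, and to Chen, Ramanan and Yasodharan for block models with general marks \cite{CRY}. These results rest on detailed counts of graphs with given neighbourhood statistics. To deduce the formula of \cite{BCP} from them, one would still have to solve a variational problem over neighbourhood distributions and pass to general kernels.

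Here we prove the formula directly. Each node that violates its constraint is given a small weight $\eta>0$, so that one link changes the weight of a network by a bounded factor. Loops, multiple links, parity conditions and large degrees then need no separate treatment. Once the numbers of links between classes of nodes are fixed, the nodes are described by independent Poisson variables conditioned on their sums. The function $\gamma$ gives the means of these variables, and its equation says that the link numbers are the dominant ones. The proof of the main theorem uses no functional integral, graph enumeration or large deviation principle.

The result, Theorem~\ref{thm}, holds for all $L$ and for hidden variables in any probability space. It assumes an integrable kernel, link probabilities at most $1/2$, a finite mean degree, and finite logarithmic moments of the generalized degrees. Two points left implicit in \cite{BCP} have to be settled. First, a given sequence may belong to no graph, for instance because its degree sum is odd. We prove that the formula is an upper bound for every sequence and is attained after $o(N)$ entries are adjusted. Second, the equation for $\gamma$ may have no solution. We therefore solve it at $\eta>0$, select the solution of largest value, and let $\eta\to0$.

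Several ingredients are borrowed. The linear form of the constraints and the permutation argument that relates the two entropies are from \cite{BCP}. Conditioning on the link numbers between classes is the strategy of \cite{DM}, and we combine it with Cram\'er's exponential tilting. Poisson multigraphs are used for degree constraints in \cite{GJ}, and step approximations of kernels in \cite{BJR}. The description of an annealed free energy as a maximum over fixed points is known for factor graphs with finite alphabets \cite{Vontobel,Mori}.

Section II fixes the notation and recalls the formula. Section III contains the whole proof of the theorem. Section IV, which is not needed for that proof, treats cases where the softening or the adjustment can be dropped. Section V concludes.

\section{Setting and definitions}

\subsection{Hidden-variable ensembles}

The nodes $i=1,\ldots,N$ carry independent hidden variables $x_i$ with law $p$. Let $c>0$, and let $Q(x,x')\geq0$ be a symmetric measurable kernel with mean $1$ under $p\times p$. Given $\bx=(x_1,\ldots,x_N)$, the links $c_{ij}=c_{ji}\in\{0,1\}$, $i<j$, are present independently with probabilities
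\begin{equation}
p_{ij}=\frac cN\,Q(x_i,x_j),
\end{equation}
and $c_{ii}=0$. We assume that all $p_{ij}\leq1/2$ for large $N$, which is automatic for bounded $Q$. The symbols $\Pr$ and $\E$ refer to the random network at fixed $\bx$, and limits hold for almost every $\bx$. We use Hoeffding's strong law \cite{Hoeffding}: for symmetric integrable $f$, the average $N^{-2}\sum_{i\neq j}f(x_i,x_j)$ converges almost surely to the mean of $f$.

\subsection{Generalized degrees and their entropies}

The generalized degree $\bk_i(\bc)=(k_i^1(\bc),\ldots,k_i^L(\bc))$ is defined by
\begin{equation}
k_i^0(\bc)=1,\qquad k_i^{\ell+1}(\bc)=\sum_jc_{ij}k_j^\ell(\bc).
\label{rec}
\end{equation}
The entropy of a prescribed sequence $\{\bk\}=(\bk_1,\ldots,\bk_N)$ is
\begin{equation}
\Omega_L[\{\bk\}|\bx]=\frac1N\log\Pr\big(\bk_i(\bc)=\bk_i\mbox{ for all }i\big).
\end{equation}
The entropy $\Omega_L[P_N|\bx]$ is defined in the same way, except that only the histogram $P_N$ of the pairs $(x_i,\bk_i)$ is prescribed.

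We call $a=(x,\bk)$ a \emph{type}, where $\bk=(k_1,\ldots,k_L)$ has non-negative integer entries. Fix a law $P(da)=p(dx)P(\bk|x)$, and let $\bra\cdot\ket$ denote the average over one type or over two independent types. We assume
\begin{equation}
\bra\rho\ket<\infty,\qquad \rho(\bk)=k_1+\sum_{\ell=1}^L\log(1+k_\ell).
\label{moment}
\end{equation}
A sequence $\{\bk\}$, given for each $N$, \emph{has statistics $P$} if the fraction of the types $a_i=(x_i,\bk_i)$ in $X\times\{\bk\}$ tends to $P(X\times\{\bk\})$, for each measurable $X$ and each $\bk$. Independent sampling from $P(\bk|x_i)$ is one example. Changing $o(N)$ entries preserves this property.

\subsection{The self-consistency equation}

To each $\bk$ we attach the shifted vector $\bu=(1,k_1,\ldots,k_{L-1})$. Consider functions $\gamma(a,\bxi)\geq0$ of a type and a non-negative integer vector, which vanish unless $\xi_1=1$ and have finite norm $\|\gamma\|=\bra\sum_{\bxi}|\gamma(a,\bxi)|\ket$. Put
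\begin{equation}
S_a(\by)=\sum_{\bxi^1+\cdots+\bxi^{y_1}=\by}\ \prod_{n=1}^{y_1}\gamma(a,\bxi^n).
\end{equation}
With $\pi_c(k)=e^{-c}c^k/k!$, the main result of \cite{BCP} is that $\Omega_L[\{\bk\}|\bx]$ tends to
\begin{equation}
\bra\log\pi_c(k_1)\ket+\tfrac12\big(c-\bra k_1\ket\big)+\bra\log S_a(\bk)\ket,
\label{BCPvalue}
\end{equation}
where
\begin{equation}
\gamma(a,\bxi)=\int\!P(da')\,Q(x,x')\,\delta_{\bxi,\bu'}\,\frac{k_1'}{c}\,\frac{S_{a'}(\bk'-\bu)}{S_{a'}(\bk')}.
\label{BCPeq}
\end{equation}

These expressions have a probabilistic meaning. Let $\Pi_a$ be the law of $\sum_{\bxi}n_{\bxi}\bxi$, where the $n_{\bxi}$ are independent Poisson variables with means $c\gamma(a,\bxi)$. For $0\leq\eta<1$ define
\begin{equation}
z(a)=\eta+(1-\eta)\Pi_a(\bk),\qquad
h(a,\bxi)=\frac{\eta+(1-\eta)\Pi_a(\bk-\bxi)}{z(a)},
\end{equation}
and introduce the linear operator
\begin{equation}
(Kv)(a,\bxi)=\int\!P(da')\,Q(x,x')\,\delta_{\bxi,\bu'}\,v(a',\bu).
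\end{equation}
We shall work with the equation and the functional
\begin{eqnarray}
\gamma&=&Kh,
\label{eq}\\
F_\eta[\gamma]&=&\Big\bra\log z+c\sum_{\bxi}\gamma\,\big(1-\tfrac12h\big)\Big\ket-\frac c2 .
\label{F}
\end{eqnarray}
At $\eta=0$ these are exactly (\ref{BCPeq}) and (\ref{BCPvalue}). Indeed
\[
\Pi_a(\by)=e^{-c\sum_{\bxi}\gamma(a,\bxi)}\,\frac{c^{y_1}}{y_1!}\,S_a(\by),
\]
so that $h(a,\bxi)=k_1S_a(\bk-\bxi)/[cS_a(\bk)]$ for $\xi_1=1$, and $c\sum_{\bxi}\gamma h=k_1$. For $\eta>0$ we have the bounds
\begin{equation}
\eta\leq z\leq1,\qquad \eta\leq h\leq1/\eta .
\label{bounds}
\end{equation}

\section{Asymptotic entropy of a constrained topology}

\subsection{Softening of the constraints}

Let $\{\bk\}$ have statistics $P$. By induction on $\ell$ in (\ref{rec}), a network has generalized degrees $\{\bk\}$ if and only if
\begin{equation}
\sum_jc_{ij}\bu_j=\bk_i
\label{linear}
\end{equation}
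for every $i$, where $\bu_j$ is computed from the prescribed $\bk_j$. Let $V$ be the number of nodes at which (\ref{linear}) fails, and put
\begin{equation}
Z_\eta=\E\,\eta^V,\qquad 0<\eta<1 .
\end{equation}
The definition extends to multigraphs, with loops counted twice. Adding one link changes $V$ by at most $2$. In the next two subsections we fix $\eta$ and prove that
\begin{equation}
\lim_{N\to\infty}\frac1N\log Z_\eta=\omega_\eta,\qquad
\omega_\eta=\max\{F_\eta[\gamma]:\gamma=Kh\},
\label{soft}
\end{equation}
including the existence of the limit and of the maximum.

\subsection{Derivation for finitely many classes of nodes}

Choose finitely many disjoint classes of types, each of the form $A=X_A\times\{\bk_A\}$ and of probability $P_A>0$. A \emph{step kernel} is a symmetric function of two types, of mean $1$, which equals a constant $Q_{AB}\geq0$ on each $A\times B$ and vanishes elsewhere. In this subsection $Q$ is a step kernel. Put $q_{AB}=cP_AP_BQ_{AB}$. Sums run over the ordered pairs with $q_{AB}>0$, and other matrix entries are ignored.

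We replace the network by a multigraph. It has independent Poisson numbers of links, with mean $Nq_{AB}$ between classes $A\neq B$ and mean $Nq_{AA}/2$ within $A$. Every link end is placed independently and uniformly on a node of its class. Let $M_{AB}$ count the link ends in $A$ whose other end is in $B$. Then
\begin{equation}
Z_\eta=\sum_M\Pr(M)R(M),\qquad R(M)=\E[\eta^V|M].
\label{sum}
\end{equation}

Suppose that node $i\in A$ receives $n_{iB}$ of the $M_{AB}$ ends. Its constraint reads $\sum_Bn_{iB}\bu_B=\bk_A$, however the ends are joined. Thus $R(M)$ makes sense for every non-negative integer matrix, symmetric or not, and one extra end changes $\log R$ by at most $|\log\eta|$.

For any positive matrix $\lambda$, the $n_{iB}$ are distributed as independent Poisson variables with means $\lambda_{AB}/P_A$, conditioned on having the sums $M_{AB}$. Associate with $\lambda$ the function
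\begin{equation}
c\gamma(a,\bxi)=\sum_{B:\,\bu_B=\bxi}\lambda_{AB}/P_A\qquad(a\in A),
\label{gammalambda}
\end{equation}
with $\gamma=0$ outside the classes. Before the conditioning, the weight of node $i$, which is $1$ or $\eta$, has mean $z(a_i)$. Tilt the law of each node by its weight. The nodes stay independent, and
\begin{equation}
R(M)=\frac{\mbox{tilted probability of the sums }M}{\mbox{untilted probability of the sums }M}\ \prod_iz(a_i).
\label{bayes}
\end{equation}
A Poisson variable satisfies $\E[nf(n)]=\E[n]\,\E[f(n+1)]$. Hence the tilted mean of $n_{iB}$ is $\lambda_{AB}h_{AB}/P_A$, where $h_{AB}=h(a,\bu_B)$ for $a\in A$.

Given a positive matrix $m$, we choose $\lambda$ so that the sums $Nm$ are typical after tilting. Define
\begin{equation}
\Psi(m,\lambda)=\bra\log z\ket+D(m|\lambda)-\tfrac12D(m|q),\qquad
D(m|\lambda)=\sum\Big(m\log\frac m\lambda-m+\lambda\Big).
\end{equation}
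As a function of the variables $\log\lambda_{AB}$, $\Psi$ tends to infinity at infinity, by (\ref{bounds}). Its Hessian consists of the tilted covariance matrices of the $n_{iB}$, multiplied by $P_A$, so it is positive definite. There is therefore a unique minimizer. It depends smoothly on $m$ and is characterized by
\begin{equation}
m_{AB}=\lambda_{AB}h_{AB}.
\label{mean}
\end{equation}
The minimum $\Phi(m)=\min_\lambda\Psi(m,\lambda)$ satisfies
\begin{equation}
\frac{\partial\Phi}{\partial m_{AB}}=\log h_{AB}-\frac12\log\frac{m_{AB}}{q_{AB}} .
\label{grad}
\end{equation}

Now let $M/N\to m$ in (\ref{sum}), and use this $\lambda$. By (\ref{mean}) and the law of large numbers, the tilted sums lie within $o(N)$ of $M$ with probability tending to one. Some $M'=M+o(N)$ therefore has tilted probability at least $N^{-O(1)}$. Apply (\ref{bayes}) to $M'$, use $R(M)=R(M')e^{o(N)}$, and evaluate the Poisson probabilities by Stirling's formula. This gives
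\begin{equation}
\Pr(M)R(M)=e^{N\Phi(m)+o(N)}.
\label{term}
\end{equation}

Since $R\leq1$ and $Z_\eta\geq\eta^N$, the terms of (\ref{sum}) with an entry larger than $CN$ are negligible for a large constant $C$. So $Z_\eta$ is within a factor $N^{O(1)}$ of its largest term. One more link between $A$ and $B$ multiplies $\Pr(M)$ by $Nq_{AB}/(M_{AB}+1+\delta_{AB})$, and multiplies $R(M)$ by a number between $\eta^2$ and $\eta^{-2}$. For the largest term, all limit points of $M/N$ thus satisfy $\eta^2q\leq m\leq\eta^{-2}q$. By (\ref{term}), $N^{-1}\log Z_\eta$ converges to the maximum of $\Phi$ over positive symmetric matrices, and this maximum is attained.

At the maximum, (\ref{grad}) and (\ref{mean}) give
\begin{equation}
m_{AB}=q_{AB}h_{AB}h_{BA},\qquad\lambda_{AB}=q_{AB}h_{BA}.
\label{stat}
\end{equation}
Inserting the second relation in (\ref{gammalambda}) gives $\gamma=Kh$. By the symmetry of $m$, the terms $\sum m\log(m/\lambda)$ and $\frac12\sum m\log(m/q)$ in $\Psi$ cancel, which leaves
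\begin{equation}
\Psi(m,\lambda)=\bra\log z\ket+\sum\big(\lambda-\tfrac12m-\tfrac12q\big).
\label{cancel}
\end{equation}
By (\ref{gammalambda}) and (\ref{mean}), this is $F_\eta[\gamma]$. We have obtained both the equation and the value.

\subsection{Passage to general kernels and degree distributions}

For general $Q$, choose step kernels $Q_n$ with $\epsilon_n=\bra|Q-Q_n|\ket\to0$. Write $K_n$, $\Phi_n$ and $Z_\eta^{(n)}$ for the corresponding objects. We have
\[
N^{-2}\sum_{i\neq j}|Q(x_i,x_j)-Q_n(a_i,a_j)|\to\epsilon_n .
\]
If $Q$ is a step function of $(x,x')$, this holds because $\{\bk\}$ has statistics $P$. The general case follows by approximating $Q$ in mean and applying Hoeffding's law to the error.

In the multigraph for $Q_n$, the multiplicities $c'_{ij}$ are independent Poisson variables with means $p'_{ij}=(1+o(1))cQ_n(a_i,a_j)/N$, and the number of loops is Poisson with bounded mean. Couple each $c_{ij}$ to the indicator of $c'_{ij}>0$, so that they differ with probability $|p_{ij}-p'_{ij}|+O(N^{-2})$. For fixed $t>1$ we get $\E\,t^{|c_{ij}-c'_{ij}|}\leq1+t|p_{ij}-p'_{ij}|+O(N^{-2})$. The number $\Delta$ of links by which the two graphs differ therefore obeys
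\[
\E\,t^\Delta\leq e^{Nct\epsilon_n+o(N)} .
\]
Their values of $V$ differ by at most $2\Delta$. For $r>1$, H\"older's inequality gives
\[
Z_\eta\leq\big(Z_\eta^{(n)}\big)^{1-1/r}\big(\E\,\eta^{-2r\Delta}\big)^{1/r},
\]
and the same with $Z_\eta$ and $Z_\eta^{(n)}$ exchanged. Both are at least $\eta^N$, so
\begin{equation}
\limsup_{N\to\infty}\frac1N\big|\log Z_\eta-\log Z^{(n)}_\eta\big|\leq\frac{|\log\eta|+c\,\eta^{-2r}\epsilon_n}{r}.
\end{equation}
Let $n\to\infty$ and then $r\to\infty$. We find that $N^{-1}\log Z_\eta$ converges to $\phi=\lim_n\max\Phi_n$, for any choice of the $Q_n$.

To identify $\phi$ we need a continuity property. Suppose that $0\leq v_n\leq1/\eta$ and that $v_n(\cdot,\bxi)\to v(\cdot,\bxi)$ weakly for each $\bxi$, that is, against all integrable functions. Put $\gamma_n=K_nv_n$ and $\gamma=Kv$, with associated functions $h_n$ and $h$. Then
\begin{equation}
\|\gamma_n-\gamma\|\to0,\qquad\big\bra\sup_{\bxi}|h_n-h|\big\ket\to0,\qquad F_\eta[\gamma_n]\to F_\eta[\gamma].
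\label{cont}
\end{equation}
For the first limit, $\|K_nv_n-Kv_n\|\leq\epsilon_n/\eta$, while $Kv_n\to Kv$ pointwise under the integrable bound $K1/\eta$. Coupling the Poisson variables shows that $\Pi_a(\by)$ changes by at most $c\sum_{\bxi}|\gamma_n-\gamma|$. Together with (\ref{bounds}) and dominated convergence, this gives the other two limits.

\emph{Some solution has the value $\phi$.} Section III B provides solutions $\gamma_n=K_nh_n$ with $F_\eta[\gamma_n]=\max\Phi_n$. The $h_n$ are bounded, so a subsequence converges weakly to some $v$, for every $\bxi$. By (\ref{cont}), $\gamma=Kv$ has $h=v$ and $F_\eta[\gamma]=\phi$.

\emph{No solution has a larger value.} Let $\gamma=Kh$. Take the classes so fine that there are functions $v_n$, constant on classes and with values in $[\eta,1/\eta]$, which converge to $h$ in mean for every $\bxi$. With $v_{AB}=v_n(a,\bu_B)$ for $a\in A$, imitate (\ref{stat}) by setting
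\[
\lambda_{AB}=q_{AB}v_{BA},\qquad m_{AB}=q_{AB}v_{AB}v_{BA}.
\]
This $\lambda$ corresponds to $\gamma_n=K_nv_n$. By (\ref{mean}) it is the minimizer for the matrix $m'_{AB}=\lambda_{AB}(h_n)_{AB}$. By (\ref{cont}) and dominated convergence, $\sum|m'-m|=c\|\gamma_n(h_n-v_n)\|\to0$. The functions $\Phi_n$ and $\Psi(\cdot,\lambda)$ agree at $m'$. On the segment from $m'$ to $m$, their partial derivatives are at most $2|\log\eta|$ in absolute value. Finally, $m$ is symmetric and (\ref{cancel}) still holds. Hence
\[
\max\Phi_n\geq\Phi_n(m)=\Psi(m,\lambda)+o(1)=F_\eta[\gamma_n]+o(1),
\]
and $\phi\geq F_\eta[\gamma]$. This proves (\ref{soft}).

\subsection{Return to hard constraints}

The quantity $Z_\eta$ increases with $\eta$ and lies between $\Pr(V=0)$ and $1$. So $\omega=\lim_{\eta\to0}\omega_\eta$ exists in $[-\infty,0]$, and every sequence with statistics $P$ obeys
\begin{equation}
\limsup_{N\to\infty}\Omega_L[\{\bk\}|\bx]\leq\omega .
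\label{upper}
\end{equation}
We now show that lowering $o(N)$ entries makes the entropy converge to $\omega$.

First replace $\bk_i$ by zero whenever $\rho(\bk_i)$ exceeds a cutoff. Let the cutoff tend to infinity so slowly that $N^{-1}\sum_i\rho(\bk_i)\to\bra\rho\ket$ after the replacement. This changes $o(N)$ entries and makes $\rho$ uniformly integrable:
\begin{equation}
\sum_{i\in U}\rho(\bk_i)=o(N)\quad\mbox{whenever }|U|=o(N).
\label{UI}
\end{equation}
If $\omega=-\infty$ we are done. Otherwise call an event \emph{large} if its probability is at least $e^{N\omega-o(N)}$.

Let $\eta\to0$ so slowly with $N$ that $Z_\eta\geq e^{N\omega-o(N)}$, and put $\epsilon=|\log\eta|^{-1/2}$. Since $Z_\eta\leq\Pr(V\leq\epsilon N)+e^{-N/\epsilon}$, the event $V\leq\epsilon N$ is large. There are $e^{o(N)}$ sets of at most $\epsilon N$ nodes. For one of them, $U$, the event that (\ref{linear}) holds outside $U$ is large.

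The expected number of links touching $U$ is at most $\delta N$ for some $\delta\to0$, as one sees by truncating $Q$ and applying Hoeffding's law to the remainder. With $\delta'=|\log\delta|^{-1/2}$, the probability of more than $\delta'N$ such links is at most $(e\delta/\delta')^{\delta'N}$, which is superexponentially small. Discard those networks from our event. In each remaining network delete the links touching $U$, and call the resulting set of networks $\mathcal E$. The event that no link touches $U$ has probability at least $e^{-2\delta N}$, because $p_{ij}\leq1/2$, and it is independent of the other links. So $\mathcal E$ is large.

Every network in $\mathcal E$ has $V=o(N)$, and satisfies $\sum_jc_{ij}\bu_j\leq\bk_i$ componentwise for all $i$. By induction in (\ref{rec}), $\bk_i(\bc)\leq\bk_i$, with equality unless a violating node lies within distance $L-1$ of $i$. By (\ref{UI}), any $o(N)$ nodes have $o(N)$ neighbours, so equality fails at only $o(N)$ nodes, uniformly on $\mathcal E$. At such a node there are at most $e^{\rho(\bk_i)}$ possible values of $\bk_i(\bc)$. By (\ref{UI}) again, the networks in $\mathcal E$ have only $e^{o(N)}$ different sequences of generalized degrees. One of them, $\{\bk'\}$, has probability at least $e^{N\omega-o(N)}$. It has statistics $P$, so (\ref{upper}) gives $\Omega_L[\{\bk'\}|\bx]\to\omega$.

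\subsection{The asymptotic entropy formulas}

It remains to treat the histogram $P_N$ of $\{\bk'\}$. Let the hidden variables be discrete, with $N_x$ nodes of value $x$ and $N_{x\bk}$ of type $(x,\bk)$. Permutations of nodes with equal $x$ preserve the ensemble. As observed in \cite{BCP}, it follows that
\begin{equation}
\Omega_L[P_N|\bx]=\Omega_L[\{\bk'\}|\bx]+\frac1N\log\prod_x\frac{N_x!}{\prod_{\bk}N_{x\bk}!}.
\label{multi}
\end{equation}
The last term tends to $H=-\bra\log P(\bk|x)\ket$. For the lower bound, keep finitely many $x$, merge all but finitely many $\bk$, and apply Stirling's formula. For the upper bound, the product in (\ref{multi}) is at most $\prod_i\hat P(\bk'_i|x_i)^{-1}$ for any conditional distribution $\hat P$. Take
\[
\hat P(\bk|x)=(1-\epsilon)P(\bk|x)+\epsilon\prod_\ell\frac1{(k_\ell+1)(k_\ell+2)} .
\]
Then $-\log\hat P\leq2\rho+\mathrm{const}$. By (\ref{UI}), the upper limit is at most $-\bra\log\hat P\ket$, which is finite and at most $H-\log(1-\epsilon)$. Letting $\epsilon\to0$ completes the proof of the following result.

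\begin{theorem}\label{thm}
Let $L\geq1$, let $Q\geq0$ be symmetric with mean $1$ and with $p_{ij}\leq1/2$ for large $N$, and let $P$ satisfy (\ref{moment}). For each $0<\eta<1$ equation (\ref{eq}) has solutions, and
\[
\omega=\lim_{\eta\to0}\ \max\{F_\eta[\gamma]:\gamma=Kh\}
\]
exists in $[-\infty,0]$. Every sequence $\{\bk\}$ with statistics $P$ satisfies $\limsup_N\Omega_L[\{\bk\}|\bx]\leq\omega$. By lowering $o(N)$ of its entries one obtains a sequence $\{\bk'\}$ with
\begin{equation}
\lim_{N\to\infty}\Omega_L[\{\bk'\}|\bx]=\omega .
\end{equation}
If the hidden variables are discrete, the histogram $P_N$ of $\{\bk'\}$ satisfies
\begin{equation}
\lim_{N\to\infty}\Omega_L[P_N|\bx]=\omega-\int\!p(dx)\sum_{\bk}P(\bk|x)\log P(\bk|x).
\label{relation}
\end{equation}
\end{theorem}

For continuous hidden variables a histogram requires bins. Suppose that $Q$ is continuous and positive on a compact metric space, and take nested finite partitions whose mesh tends to zero. A permutation within bins changes the log-probability of a network with $O(N)$ links by at most $\epsilon N$, where $\epsilon$ vanishes with the mesh. So (\ref{multi}) holds for the bins up to an error $\epsilon$. The entropy of $\bk$ given the bin decreases to $H$ by martingale convergence. Thus (\ref{relation}) also holds in this case, if the bins shrink after $N\to\infty$.

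\section{Applications and special cases}

\subsection{The equation at $\eta=0$}

The softening cannot always be removed. Take $L=1$ and all degrees equal to $1$. Let $x$ be $0$ or $1$ with equal probability, and let $Q(0,0)=0$ and $Q=4/3$ otherwise. Give degree zero to the $o(N)$ surplus nodes of the larger group. The perfect matchings between the two groups then have total probability $e^{-O(N)}$, so $\omega$ is finite. But (\ref{BCPeq}) reads
\[
c\gamma_0=\frac2{3\gamma_1},\qquad c\gamma_1=\frac2{3\gamma_0}+\frac2{3\gamma_1},
\]
which has no solution.

One may put $\eta=0$ when the maximizers remain finite in the following sense. Suppose that along some sequence $\eta\to0$ they satisfy
\begin{equation}
h\leq G,\quad-\log z\leq g,\qquad\mbox{where }G\geq1,\quad\|G\cdot KG\|<\infty,\quad\bra g\ket<\infty ,
\label{dom}
\end{equation}
for fixed functions $G(a,\bxi)$ and $g(a)$. Only values of $\bxi$ that occur as shifted vectors matter here. Along a subsequence, $h/G$ converges weakly to some $v/G$. The maximizers $Kh$ then converge pointwise to $\gamma=Kv$, under the bound $KG$. Since $z\geq e^{-g}$, the functions $z$ and $h$ converge pointwise to those of $\gamma$ at $\eta=0$. So $v$ is the function $h$ of $\gamma$, and dominated convergence gives $\omega=F_0[\gamma]$. Thus \emph{under (\ref{dom}), $\omega$ is the value (\ref{BCPvalue}) at a solution of (\ref{BCPeq}).}

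With finitely many types, (\ref{dom}) holds as soon as $\omega>-\infty$ and the maximizers stay bounded along a sequence $\eta\to0$. Indeed $\omega\leq\omega_\eta\leq\bra\log z\ket+c\|\gamma\|$ then bounds $z$ from below, and $h\leq1/z$.

\subsection{The case $L=1$ and regular graphs}

Let $L=1$, $0<Q_-\leq Q\leq Q_+<\infty$, $\bra k\ket>0$ and $\bra k\log k\ket<\infty$. We check (\ref{dom}). A solution $\gamma$ depends only on $x$ and lies between $Q_-s$ and $Q_+s$, where $s=\bra h\ket$. Also, $h$ is a weighted mean of $1$ and $k/(c\gamma)$. Hence $s\leq1+\bra k\ket/(cQ_-s)$, which bounds $s$ from above. If $cQ_+s\leq1$, then $h\geq1$ whenever $k\geq1$, so $s\geq P(k\geq1)$. Thus $\gamma$ is bounded away from $0$ and $\infty$ uniformly in $\eta$, and (\ref{dom}) holds with $G=1+Ck$ and $g=C(1+k)+\log k!$. We recover the formula of \cite{BCP},
\begin{equation}
\omega=\bra\log\pi_c(k)\ket+\tfrac12\big(c-\bra k\ket\big)+\bra k\log\gamma(x)\ket,\qquad
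\gamma(x)=\int\!P(da')\,\frac{Q(x,x')\,k'}{c\gamma(x')}.
\label{L1}
\end{equation}
Without hidden variables, $Q=1$ and $\gamma=\sqrt{\bra k\ket/c}$. If also $\bra k\ket=c$, then (\ref{relation}) is minus the Kullback--Leibler divergence of $P$ from $\pi_c$.

For $r$-regular graphs and any $L$, there is a single shifted vector $\bu$, and $\bk=r\bu$. The equations coincide with those for $L=1$, so for the same kernels (\ref{L1}) holds with $k=r$.

\subsection{Realizable sequences with bounded degrees}

Finally we prove that \emph{if $Q$ lies between two positive constants, and $\{\bk\}$ has statistics $P$ and is realized by networks $\bc^0$ of bounded degree, then $\Omega_L[\{\bk\}|\bx]\to\omega$ without any adjustment.} We repair the realizations of $\{\bk'\}$ by the classical pairing and switching operations \cite{Bollobas,McKay}. Linear equations for star counts like those below appear, for $L=2$, in \cite{Cibej}. We may assume $\omega>-\infty$ and pass to subsequences.

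The \emph{star} of a node is its generalized degree together with the multiset of the shifted vectors of its neighbours. There are finitely many stars. A link end has \emph{colour} $(\bu,\bu')$ if it sits at a node with vector $\bu$ and leads to one with vector $\bu'$. The star counts of any network are \emph{balanced}: the colours $(\bu,\bu')$ and $(\bu',\bu)$ occur equally often.

Keep those realizations of $\{\bk'\}$ that have the most probable star counts, which costs a polynomial factor. Let their star frequencies tend to $\mu$, let those of $\bc^0$ tend to $\nu$, and let $T$ be the support of $\mu+\nu$. The balanced vectors supported on $T$ whose entries sum to zero for each $\bk$ form a rational subspace, which contains $\mu-\nu$. Given $\epsilon>0$, it therefore contains a rational $d$ such that $\nu+d$ is positive on $T$ and within $\epsilon$ of $\mu$. Add $N'd$ to the star counts of $\bc^0$, where $N'=N-O(1)$ makes all entries of $N'd$ even integers. This gives a balanced list of $N$ target stars, with the degree counts of $\{\bk\}$ and an even number of ends of each colour $(\bu,\bu)$. Outside $T$ it agrees with $\bc^0$.

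For each kept network, assign the target stars so that node $i$ gets degree $\bk_i$, and so that all but $O(\epsilon N)$ nodes retain their present star and have it in $T$. Delete the links at the other nodes. Write $\delta$ for quantities that vanish as $N\to\infty$ and then $\epsilon\to0$. The kept networks that give the same pruned network have total probability at most $\sum_{j\leq C\epsilon N}(CN)^j/j!=e^{\delta N}$ times its own. So the distinct pruned networks have total probability at least $e^{N(\omega-\delta)}$. Fix one assignment for each.

Now join the $O(\epsilon N)$ unfilled ends of the target stars, colour $(\bu,\bu')$ to colour $(\bu',\bu)$. Every such joining satisfies (\ref{linear}). A colour with fewer than a large constant number of links in all does not occur in $T$, and we join its ends as in $\bc^0$. In the other colours a uniform joining has $O(1)$ loops and repeated links on average, because degrees are bounded. At least half of the joinings thus have $O(1)$ of them. Remove these one by one through switches $(ij,i'j')\to(ij',i'j)$, where $i'j'$ has the same colour as $ij$ and is at distance more than $1$ from it. The result is a realization of $\{\bk\}$.

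If $e_s$ links are missing in the colour pair $s$, there are at least $\prod_se_s!$ joinings, and at most $C^{\sum e_s}$ of them give the same multigraph. Each new link multiplies the probability by at least $1/(CN)$, and each switch changes it by a bounded factor. The repairs of a pruned network therefore have total weight at least $C^{-1}\prod_se_s!/(C^2N)^{e_s}\geq e^{-\delta N}$ times its own. Each realization of $\{\bk\}$ is counted at most $e^{\delta N}$ times, since one returns to the pruned network by undoing $O(1)$ switches and deleting $O(\epsilon N)$ links. Hence $\Omega_L[\{\bk\}|\bx]\geq\omega-3\delta$. With (\ref{upper}), this proves the claim.

\section{Conclusions}

We have derived the entropy formula of \cite{BCP} from the identity (\ref{bayes}) for conditioned Poisson variables. Its self-consistency equation is the stationarity condition (\ref{stat}) for the numbers of links between classes of nodes. Because softened constraints are insensitive to individual links, a single coupling extends the finite calculation to simple graphs, integrable kernels and unbounded degrees.

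In the generality of Theorem~\ref{thm}, neither the limit $\eta\to0$ nor the adjustment of $o(N)$ degrees can be omitted. Section IV gives sufficient conditions for omitting each. We have not determined for which distributions (\ref{dom}) holds when $L\geq2$, or when the solution is unique.

\end{document}
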